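# The Price of Fault Tolerance in Chance-Constrained Linear Control: A Small-Noise Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much tracking performance a healthy system must give up in order to satisfy its constraints if a fault occurs. We consider linear Gaussian systems with polyhedral constraints and finitely many fault scenarios, on a mission of fixed length. The noise level $\sigma$ and the allowed risk $\delta$ are small, with $\delta\ge e^{-c/\sigma^2}$, and the data satisfy a generic nondegeneracy condition. It is proven that the least fault-free loss over all causal governors, when finite, takes one of five forms. It is zero, or $e^{-(E^*+o(1))/\sigma^2}$ for fixed $\delta$, or of order $\sigma^2\log(1/\delta)$, or of order $\sigma^2(\log(1/\delta)+\log^{(k)}\sigma^{-2})$, or of order one. Here $\log^{(k)}$ is the $k$-fold iterated logarithm, and $k$ counts the probing rounds that fit before recovery becomes impossible. Linear programs determine the form, $k$, and $E^*$. In the last two cases the leading constant is identified as $\sigma\to0$ and then $\delta\to0$. A governor that escalates a fixed probing signal attains all the bounds. A case study shows that every $k$ occurs, and quantifies the cost of planning the reference over intervals.

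## 1 Introduction

A Reference Governor (RG) enforces constraints on a prestabilized system by modifying its command [2]. After a fault, the system must be reconfigured while its state is still in a recoverable set [3]. Detecting the fault in time may require a probing signal [4–6]. Probing, precautionary back-off, and false alarms all degrade tracking when no fault is present.

Hosseinzadeh, Kolmanovsky, Baruah, and Sinopoli [1] bring these elements together. Their At Once Reference Governor (AORG) plans the command over an interval, perturbs it to help a multi-model detector, and relies on recoverable sets for reconfiguration. A design weight balances tracking against detection. This leaves three questions open. How much tracking must *any* scheme give up? When is probing necessary? What is lost by planning an interval at once?

Related trade-offs are known for other objectives. Quickest change detection with controlled or costly observations minimizes delay [7,8]. Watermarking trades control cost against detection [9], and [10] switches the watermark on when evidence accumulates. These formulations do not require constraint satisfaction after the change. The closest converse is due to Saligrama [11], who bounds the regret of safe adaptation through the Kullback–Leibler information available before an irreversible action. Related bounds for safe recovery appear in [12,13]. They identify obstructions to safe adaptation, but do not determine the least fault-free loss.

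This paper determines that loss for linear Gaussian systems on a fixed mission, for small noise and small risk, under Assumptions 1 and 2 below. The answer depends on two quantities computed by linear programming: a number of probing rounds $k^*$ and an exponent $E^*$. Whenever a safe governor exists, it is as follows.

| Condition | Least loss | What is needed |
|---|---|---|
| $k^*=0$ | order $1$ | back-off in advance |
| $1\le k^*<\infty$ | order $\sigma^2(\log\frac1\delta+\log^{(k^*)}\sigma^{-2})$ | probing to detect |
| $k^*=\infty$, $E^*=0$ | order $\sigma^2\log\frac1\delta$ | probing to isolate |
| $0<E^*<\infty$ | $e^{-(E^*+o(1))/\sigma^2}$ for fixed $\delta$ | passive monitoring |
| $E^*=\infty$ | $0$ | nothing |

The iterated logarithm arises because a healthy system can afford an exponentially larger probe on an exponentially rarer event. This mechanism comes from feedback coding [14,15], and iterated logarithms also appear in learning with few adaptive rounds [16]. We also use standard changes of measure and the nonanticipativity constraints of stochastic programming [17].

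The contributions are: 1) lower bounds for all causal, nonlinear, randomized governors, 2) an explicit governor that attains them, and 3) the resulting classification, including a formula for $k^*$ at steady state.

Section 2 formulates the problem, and Section 3 introduces the linear programs. Section 4 proves the lower bounds, and Section 5 constructs the governor. Section 6 gives the classification, Section 7 works out an example, and Section 8 concludes.

**Notation.** Decision times lie in $\{0,\dots,H-1\}$. The minimum of an empty set of times is $H$. Sequences are stacked into vectors, and $u_{\ge s}$ is $u$ with the entries before time $s$ set to zero. We write
$$\ell_0=\sigma^{-2},\qquad \ell_{k+1}=\log\ell_k .$$
Positive constants $c,C$ may change from line to line and do not depend on $\sigma$ or $\delta$. The relation $X\asymp Y$ means $cY\le X\le CY$.

## 2 Problem Statement

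Let $\Theta$ be a finite set of scenarios, where $0\in\Theta$ is fault-free. In scenario $\theta$,
$$
\begin{aligned}
x(t+1)&=A_\theta(t)x(t)+B_\theta(t)v(t)+f_\theta(t)+\sigma\omega(t),\\
y(t)&=C_\theta(t)x(t)+\sigma\xi(t),\qquad x(0)=x_0+\sigma\chi .
\end{aligned}\tag{1}
$$
Here $v$ is the command and $y$ contains everything the governor measures. The vector $(\chi,\omega,\xi)$ is zero-mean Gaussian. Its covariance may depend on $\theta$, but not on $\sigma$. In each scenario, $(x,v)$ must satisfy finitely many affine inequalities.

**Remark 1.** A scenario may specify a fault mode and its onset time, or several successive faults. The faulty loop may be unstable. Since the constraints may depend on $\theta$, the temporary relaxation used in [1] is covered. The command may include an additive override of the plant input, so switching to any other controller driven by $y$ is covered too.

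By linearity, $y=\bar y_\theta(v)+\sigma n$. The map $\bar y_\theta$ is affine and strictly causal, and $n\sim\mathcal N(0,\Sigma_\theta)$ does not depend on $v$. Likewise, the constraints read $h_\theta(v)+\sigma\zeta\le0$, with $h_\theta$ affine and $\zeta$ zero-mean Gaussian. Let $g_\theta(v)$ be the largest component of $h_\theta(v)$. It is convex and Lipschitz.

**Assumption 1.** Every $\Sigma_\theta$ is positive definite.

A *governor* chooses $v(t)$ as a measurable function of $y(0),\dots,y(\pi(t))$ and of an independent random seed. The schedule $\pi$ is fixed and nondecreasing, with $0\le\pi(t)\le t$. Full feedback is $\pi(t)=t$. Planning $P$ steps at once is $\pi(t)=P\lfloor t/P\rfloor$.

A governor is *$\delta$-safe* if, in every scenario, the probability of any constraint violation is at most $\delta$. Given a desired reference sequence $r$, its *loss* is
$$J=\mathbb E_0\|v-r\|^2,$$
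where the expectation is taken in the fault-free scenario.

**Problem 1.** Determine $L(\sigma,\delta)$, the infimum of $J$ over all $\delta$-safe governors, and construct governors that attain its order.

Unless $\delta$ is said to be fixed, we work in the range
$$0<\sigma\le\sigma_0,\qquad e^{-c_0/\sigma^2}\le\delta\le\delta_0,\tag{2}$$
where $\sigma_0,\delta_0,c_0$ are sufficiently small constants that depend on the problem data, including $H$.

**Remark 2.** If a separate chance constraint is imposed at each time, as in [1], the union bound places the least loss between $L(\sigma,(H+1)\delta)$ and $L(\sigma,\delta)$. The classification is therefore the same. Constraints on expectations are not considered.

## 3 Scenario Programs

### 3.1 Preliminaries

Choose a lower triangular $W$ with $W\Sigma_0W^\top=I$. The normalized innovation of the fault-free Kalman filter is $e=W(y-\bar y_0(v))/\sigma$. In scenario $\theta$,
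$$e=d_\theta(v)/\sigma+w,\qquad d_\theta(v)=m_\theta+D_\theta(v-r),\tag{3}$$
where $d_\theta=W(\bar y_\theta-\bar y_0)$ and $w=Wn$. The matrix $D_\theta$ is strictly block lower triangular. In scenario $0$ we have $d_0=0$ and $w\sim\mathcal N(0,I)$.

Write $[e]_t=(e(0),\dots,e(\pi(t)))$, and similarly for other output sequences. The vector $[d_\theta(v)]_t$ involves only commands before time $t$. Given the seed, $[y]_t$ and $[e]_t$ determine each other recursively. We therefore regard $v(t)$ as a function of the seed and $[e]_t$.

### 3.2 Programs With Probing

Write $\theta\sim_t\theta'$ if $[d_\theta(v)]_t=[d_{\theta'}(v)]_t$ for all $v$. Let $\rho\in\{0,\dots,H\}^\Theta$ be a profile of *release times*. A *plan* for $\rho$ is a family of command sequences $(v_\theta)_{\theta\in\Theta}$ such that
$$v_\theta(t)=r(t)\quad\text{for }t<\rho_\theta,\tag{4}$$
$$v_\theta(t)=v_{\theta'}(t)\quad\text{whenever }\theta\sim_t\theta'.\tag{5}$$
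The *margin* $M(\rho)\in[-\infty,\infty)$ is the infimum of $\max_\theta g_\theta(v_\theta)$ over all plans. It is the value of a linear program and is nondecreasing in $\rho$.

If probing starts at time $s$, the first decision that can benefit from a mean signature of $\theta$ occurs at
$$\varphi_\theta(s)=\min\{t:[d_\theta(v)]_t\ne0\text{ for some }v\text{ equal to }r\text{ before }s\}.$$
Without probing, that time is $p_\theta=\min\{t:[m_\theta]_t\ne0\}$. The map $\varphi_\theta$ is nondecreasing, and $\min\{s+1,p_\theta\}\le\varphi_\theta(s)\le p_\theta$. By definition,
$$t<\varphi_\theta(s)\ \Longrightarrow\ [m_\theta]_t=0\text{ and }[d_\theta(v)]_t\text{ involves only commands before }s.\tag{6}$$

The profile reached after $k$ probing rounds is $\rho^k_\theta=\varphi_\theta^k(0)$, the $k$-fold iterate. It is nondecreasing in $k$, with $\rho^0=0$ and $\rho^k=p$ for $k\ge H$. If $M(\rho^0)<0$, define
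$$k^*=\sup\{k\ge0:M(\rho^k)<0\}.$$

### 3.3 Programs Without Probing

For $E\ge0$, let $t^E_\theta=\min\{t:\frac12\|[m_\theta]_t\|^2\ge E\}$. Let $\Pi_\theta^E$ replace the commands before $t_\theta^E$ by those of $r$, and define the *truncated maps* $d^E_\theta=d_\theta\circ\Pi^E_\theta$.

Let $M_E$ be the margin for the profile $t^E$ when $\sim_t$ in (5) is computed from the truncated maps. Set
$$E^*=\sup\{E>0:M_E<0\},\qquad\sup\emptyset=0.$$
The function $E\mapsto M_E$ is a left-continuous step function. It can jump only at the numbers $\frac12\|[m_\theta]_t\|^2$. Thus $M_{E^*}<0$ if $0<E^*<\infty$.

**Assumption 2.** None of the margins $M(\rho)$ and $M_E$ is zero.

There are finitely many margins, and shifting all constraint bounds by a common amount shifts each of them by that amount. Assumption 2 therefore holds for all but finitely many such shifts. Fix $\gamma_0>0$ such that every positive margin is at least $3\gamma_0$.

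### 3.4 Properties

**Lemma 1.** (a) $M(p)\le M_E\le M_{E'}$ for $0<E\le E'$. In particular, $E^*>0$ implies $k^*=\infty$.

(b) Suppose that $(v_\theta)$ satisfies (5), and that $\|v_\theta(t)-r(t)\|\le\varepsilon$ for $t<\rho_\theta$. Then $\max_\theta g_\theta(v_\theta)\ge M(\rho)-C\varepsilon$. The same holds for the programs defining $M_E$.

**Proof.** (a) Let $0\le E\le E'$, and suppose that $[d_\theta^E]_t=[d_{\theta'}^E]_t$ identically. Evaluating at $r$ gives $[m_\theta]_t=[m_{\theta'}]_t$. Hence $t^{E'}_\theta$ and $t^{E'}_{\theta'}$ are equal, or both exceed $t$. Since $d_\theta^{E'}=d_\theta^E\circ\Pi_\theta^{E'}$, we obtain $[d_\theta^{E'}]_t=[d_{\theta'}^{E'}]_t$. Raising $E$ thus only adds constraints of types (4) and (5). Finally, $d_\theta^0=d_\theta$, and $t^E\ge p$ for $E>0$.

(b) For each $t$ and each $\sim_t$-class containing some $\theta$ with $t<\rho_\theta$, replace the common command by $r(t)$. This produces a plan and moves each command by at most $\varepsilon$. ∎

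We next define the leading constants. Let $\Gamma_0(\gamma)$ be the infimum of $\|v_0-r\|^2$ over plans for $\rho^0$ with $\max_\theta g_\theta(v_\theta)\le\gamma$, and put $\Gamma_0=\Gamma_0(0)$. For $k\ge1$ and a command sequence $u$, define
$$s_\theta(u)=\min\{t:\|[D_\theta u]_t\|^2\ge2\},\qquad
\rho_\theta(u)=\varphi_\theta^{k-1}\big(\min\{\varphi_\theta^2(0),s_\theta(u)\}\big),$$
$$\Gamma_k=\inf\{\|u\|^2:M(\rho(u))<0\}.\tag{7}$$

**Lemma 2.** If $k^*=k<\infty$, then $0<\Gamma_k<\infty$. For $k=0$, the function $\Gamma_0(\gamma)$ is continuous at $0$. For $k\ge1$, the infimum in (7) is attained.

**Proof.** Let $k=0$. Since $M(\rho^0)<0$, the convex function $\Gamma_0(\gamma)$ is finite near $0$, and hence continuous there. For $t<\varphi_\theta(0)$ we have $\theta\sim_t0$, so every plan has $v_\theta(t)=v_0(t)$. By Lemma 1(b), a plan with all $g_\theta(v_\theta)\le0$ satisfies $C\|v_0-r\|\ge M(\rho^1)>0$.

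Let $k\ge1$. For small $u$ we have $\rho(u)=\rho^{k+1}$, whose margin is positive. Now take a large multiple of a vector lying outside the kernels of all nonzero maps $u\mapsto[D_\theta u]_t$. For each $\theta$, either $s_\theta(u)=\varphi_\theta(0)$ or $\varphi_\theta(0)=p_\theta=\varphi_\theta^2(0)$. Thus $\rho(u)=\rho^k$, whose margin is negative. The feasible set in (7) is closed, because $M$ is monotone and the sets $\{u:s_\theta(u)\le t\}$ are closed. ∎

## 4 Lower Bounds on the Loss

Assumptions 1 and 2 are in force from now on.

### 4.1 Preliminaries

Fix a $\delta$-safe governor with loss $J$. Draw one seed and one $w\sim\mathcal N(0,I)$. With these same draws, run the governor in every scenario:
$$e_\theta=d_\theta(v_\theta)/\sigma+w.\tag{8}$$
Let $\mathbb Q$ denote probability in this experiment. The run $v_0$ has the true fault-free law. Induction on $t$ shows that the random family $(v_\theta)$ satisfies (5).

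The true scenario $\theta$ differs from its run (8) only in the covariance of $w$. The ratio of two nondegenerate centered Gaussian densities has a finite moment of some order greater than one. By Hölder's inequality, an event concerning the seed and $w$ with true probability $x$ has $\mathbb Q$-probability at most
$$\psi(x)=C_1x^\alpha .$$
Here $C_1$ and $\alpha\in(0,1]$ depend only on the matrices $\Sigma_\theta$. If these coincide, we take $\psi(x)=x$.

Let $\epsilon_\sigma(\gamma)=\max_\theta\mathbb P_\theta(\sigma\|\zeta\|_\infty\ge\gamma)\le Ce^{-c\gamma^2/\sigma^2}$. If $g_\theta(v)>\gamma>\sigma\|\zeta\|_\infty$, a constraint is violated. Therefore
$$\mathbb Q\big(g_\theta(v_\theta)>\gamma\big)\le\psi\big(\delta+\epsilon_\sigma(\gamma)\big).\tag{9}$$
For any fixed $\gamma>0$, the constants in (2) can be chosen so that $\epsilon_\sigma(\gamma)\le\delta/2$.

Define the normalized effort and information of a run by
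$$U_\theta(t)=\sigma^{-2}\sum_{t'\le t}\|v_\theta(t')-r(t')\|^2,\qquad
I_\theta(t)=\frac{\|[d_\theta(v_\theta)]_t\|^2}{2\sigma^2}.$$
The next lemma shows that effort is at most exponential in information, with high probability along the run. This pathwise form is what allows it to be iterated.

**Lemma 3.** Let $a>1$ and $\lambda>0$. With $\mathbb Q$-probability at least $1-2H|\Theta|/a$,
$$U_\theta(t)\le a^{1+1/\lambda}\,\sigma^{-2}J\,e^{(1+\lambda)I_\theta(t)}\quad\text{for all }\theta,t.\tag{10}$$
The same holds if (8) and $I_\theta$ are formed with the truncated maps.

**Proof.** Fix $\theta,t$, and put $X=\langle[d_\theta(v_\theta)]_t,[w]_t\rangle/\sigma$. By strict causality, the likelihood ratio of the seed and $[e_\theta]_t$, relative to the fault-free run, is $e^{X+I_\theta(t)}$. The effort is the same function of these observations in both runs. Hence
$$\mathbb E\big[U_\theta(t)e^{-X-I_\theta(t)}\big]=\mathbb E\,U_0(t)\le J/\sigma^2 .$$
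Since the drift is predictable, we also have $\mathbb E\,e^{\lambda X-\lambda^2I_\theta(t)}=1$. By Markov's inequality, outside an event of probability at most $2/a$,
$$U_\theta(t)\le a\sigma^{-2}Je^{X+I_\theta(t)},\qquad X\le\lambda I_\theta(t)+\lambda^{-1}\log a .$$
Combine these and take a union bound. Only strict causality and $d_0=0$ were used, and the truncated maps have both properties. ∎

### 4.2 The Iterated-Logarithm Bound

**Theorem 1.** Let $k^*=k<\infty$ and fix $\delta\in(0,1)$. Then
$$\liminf_{\sigma\to0}\frac{L(\sigma,\delta)}{\sigma^2\ell_k}\ge\big(1-|\Theta|\psi(\delta)\big)\Gamma_k .$$

**Proof.** Let $k=0$. The runs form a plan for $\rho^0$. By (9), we have $\|v_0-r\|^2\ge\Gamma_0(\gamma)$ with probability at least $1-|\Theta|\psi(\delta+\epsilon_\sigma(\gamma))$. Let $\sigma\to0$ and then $\gamma\downarrow0$.

Let $k\ge1$. We may assume $J\le\Gamma_k\sigma^2\ell_k$. Fix $\eta\in(0,1)$ and $a>1$, and set $\lambda=\eta/2$. Let $G$ be the event that (10) holds and $g_\theta(v_\theta)\le\gamma_0$ for all $\theta$. All $o(\cdot)$ bounds below are uniform over $G$ and over the governor. Put
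$$u=\frac{v_0-r}{\sigma\sqrt{(1-\eta)\ell_k}} .$$

*The first round.* Fix $\theta$, and let $t<\min\{\varphi_\theta^2(0),s_\theta(u)\}$. By (6), $[d_\theta(v_\theta)]_t$ involves only commands before $\varphi_\theta(0)$. By (5), these are the commands of $v_0$. Thus $[d_\theta(v_\theta)]_t=[D_\theta(v_0-r)]_t$, and so $I_\theta(t)<(1-\eta)\ell_k$. Since $e^{\ell_k}=\ell_{k-1}$, inequality (10) gives
$$U_\theta(t)\le C\ell_k\,\ell_{k-1}^{\,1-\eta/2}=o(\ell_{k-1}).$$

*Later rounds.* Suppose that $U_\theta(t)=o(\ell_j)$ for all $t<s$, where $1\le j\le k-1$. For $t<\varphi_\theta(s)$, property (6) gives $I_\theta(t)=o(\ell_j)$. Then (10) gives
$$U_\theta(t)\le C\ell_k\,e^{o(\ell_j)}=o(\ell_{j-1}).$$
After $k-1$ such steps, $U_\theta(t)=o(\sigma^{-2})$ for all $t<\rho_\theta(u)$. At these times, $v_\theta(t)-r(t)=o(1)$.

*Conclusion.* Lemma 1(b) now gives $M(\rho(u))\le\gamma_0+o(1)$ on $G$. For small $\sigma$, this forces $M(\rho(u))<0$, and hence $\|u\|^2\ge\Gamma_k$. It follows that
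$$J\ge\mathbb Q(G)(1-\eta)\Gamma_k\sigma^2\ell_k .$$
By (9) and Lemma 3, $\mathbb Q(G)\ge1-|\Theta|\psi(\delta)-2H|\Theta|/a-o(1)$. Let $\sigma\to0$, and then let $a\to\infty$ and $\eta\to0$. ∎

### 4.3 The Limit of Passive Monitoring

**Theorem 2.** The following hold in the range (2).

(a) If $M(\rho^0)>0$, no governor is $\delta$-safe.

(b) If $E^*=0$, then $L\ge c\sigma^2\log(1/\delta)$.

(c) If $0<E^*<\infty$, then $\log L\ge-E^*/\sigma^2-C/\sigma$.

**Proof.** (a) In every outcome of (8), some $\theta$ has $g_\theta(v_\theta)>\gamma_0$. Then (9) gives $1\le|\Theta|\psi(2\delta)$, which is false for small $\delta_0$.

(b), (c) Choose $E>E^*$ such that none of the numbers $\frac12\|[m_\theta]_t\|^2$ lies in $(E^*,E)$. Then $M_E\ge3\gamma_0$. Run (8) with the truncated maps $d_\theta^E$. These runs satisfy the constraints (5) of the program for $M_E$.

For $t<t^E_\theta$, we have $[d_\theta^E(v_\theta)]_t=[m_\theta]_t$, so $I_\theta(t)\le E^*/\sigma^2$. Take $a=4H|\Theta|$ and put
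$$B=a^{1+1/\lambda}\sigma^{-2}Je^{(1+\lambda)E^*/\sigma^2}.$$
By Lemma 3, with probability at least $1/2$,
$$\|v_\theta-\Pi_\theta^Ev_\theta\|^2\le\sigma^2B\quad\text{for all }\theta.\tag{11}$$
We claim that $B\ge c\log(1/\delta)$, with $c$ independent of $\lambda$.

By Lemma 1(b), there is $c_1>0$ such that (11) and $\sigma^2B\le c_1$ imply $\max_\theta g_\theta(v_\theta)>\gamma_0$. If $\sigma^2B>c_1$, the claim follows from (2). Assume $\sigma^2B\le c_1$, and choose a constant $R$ with $\mathbb Q(\|w\|>R)\le1/4$. Then, for some $\theta$, the event
$$\mathcal A=\big\{\|v-\Pi^E_\theta v\|^2\le\sigma^2B,\ \ g_\theta(v)>\gamma_0,\ \ \|e-d^E_\theta(v)/\sigma\|\le R\big\}$$
has probability at least $1/(4|\Theta|)$ in the truncated run of $\theta$.

This event is determined by the seed and $e$. Put $w=e-d_\theta^E(v)/\sigma$ and $\Delta=D_\theta(v-\Pi_\theta^Ev)/\sigma$. On $\mathcal A$, the likelihood ratio of the untruncated run to the truncated run satisfies
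$$e^{\langle w,\Delta\rangle-\|\Delta\|^2/2}\ge e^{-R^2/2-\|\Delta\|^2}\ge ce^{-CB}.$$
Now (9) yields $\psi(2\delta)\ge ce^{-CB}$, which proves the claim for small $\delta_0$.

Taking $\lambda=1$ gives (b), and taking $\lambda=\sigma$ gives (c). ∎

## 5 Fault Detection and Reconfiguration

We now construct a governor that attains the lower bounds. Fix a profile $\rho$ with $M(\rho)<0$ and a plan $(v_\theta)$ with $g_\theta(v_\theta)\le-\gamma<0$ for all $\theta$. In this section, $v_\theta$ denotes this deterministic plan.

A sequence $u$ is *generic* if it lies outside the kernel of every nonzero map
$$u\mapsto[(D_\theta-D_{\theta'})u_{\ge s}]_t .$$
This excludes finitely many proper subspaces. Fix a generic $u$.

### 5.1 Detection Unit

Choose an integer $q\ge0$ and thresholds $b_0=0,b_1,\dots,b_{q+1}$. The alarm level and the estimated scenario are
$$j(t)=\max\{j:\|[e]_t\|\ge b_j\},\qquad
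\hat\theta(t)\in\arg\min_\theta\|[\sigma e-d_\theta(v)]_t\|,$$
with ties broken by a fixed rule. The level is nondecreasing in $t$. Let $T_i=\min\{t:j(t)\ge i\}$, so that $T_0=0$.

### 5.2 Reconfiguration Scheme

Choose gains $0<a_0<\dots<a_q$, and put $a_{-1}=0$. The probe is
$$z=\sigma\sum_{i=0}^q(a_i-a_{i-1})\,u_{\ge T_i},$$
that is, $z(t)=\sigma a_{\min\{j(t),q\}}u(t)$. The command is
$$v(t)=z(t)+\begin{cases}r(t),&t<T_{q+1},\\ v_{\hat\theta(t)}(t),&t\ge T_{q+1}.\end{cases}\tag{12}$$
Thus the first $q$ alarms only amplify the probe, and the last one starts the reconfiguration.

Choose $\nu>0$ with $\mathbb P_\theta(\|w\|>\nu)\le\delta/2$ for all $\theta$. In the range (2), we take $\nu=C\sqrt{\log(1/\delta)}$. For a large constant $K$, depending only on the data, the plan, and $u$, we require
$$a_0\ge3K\nu,\qquad a_i\ge Ka_{i-1},\qquad\sigma a_q\le1/K.\tag{13}$$
The next lemma shows that different probing levels cannot cancel.

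**Lemma 4.** Assume (13). Let $F(v)=[d_\theta(v)-d_{\theta'}(v)]_t$, let $v^\circ$ be $r$ or a sequence of the plan, and let $0\le i\le q$.

(a) If $F(v^\circ)\ne0$, then $\|F(v^\circ+z)\|\ge1/K$.

(b) If $F(v^\circ)\ne0$ or $[(D_\theta-D_{\theta'})u_{\ge T_i}]_t\ne0$, then $\|F(v^\circ+z)\|\ge\sigma a_i/K$.

**Proof.** There are finitely many numbers $\|F(v^\circ)\|$ and $\|[(D_\theta-D_{\theta'})u_{\ge s}]_t\|$. Let all the nonzero ones lie in $[\kappa,\kappa']$, with $\kappa>0$.

If $F(v^\circ)\ne0$, then $\|F(v^\circ+z)\|\ge\kappa-\sigma a_q\kappa'\ge1/K$ for large $K$. This proves both assertions in that case.

Otherwise, let $i'\ge i$ be the largest index whose term in $z$ contributes to $F$. Then, for large $K$,
$$\|F(v^\circ+z)\|\ge\sigma(a_{i'}-a_{i'-1})\kappa-\sigma a_{i'-1}\kappa'
\ge\sigma a_{i'}\Big(\kappa-\frac{\kappa+\kappa'}K\Big)\ge\frac{\sigma a_i}K .\qquad∎$$

**Lemma 5.** Assume (13), and suppose that the scenario is $\theta$ and $\|w\|\le\nu$.

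(a) If $0\le i\le q$, $b_{i+1}\le a_i/(2K)$, and $T_i\le s$, then $T_{i+1}\le\varphi_\theta(s)$.

(b) If $T_{q+1}\le\rho_\theta$, then $v=v_\theta+z$ and $g_\theta(v)\le-\gamma/2$.

**Proof.** (a) Let $t=\varphi_\theta(s)$. We may assume $t<H$ and $T_{q+1}\ge t$, so $v=r+z$ before $t$. By the definition of $\varphi_\theta$ and genericity, either $[m_\theta]_t\ne0$ or $[D_\theta u_{\ge T_i}]_t\ne0$. Lemma 4(b), with $\theta'=0$, gives $\|[e]_t\|\ge a_i/K-\nu\ge b_{i+1}$.

(b) Suppose that $v=v_\theta+z$ before $t$. If $t<T_{q+1}$, then $r(t)=v_\theta(t)$ by (4).

Otherwise, consider any $\theta'\not\sim_t\theta$. The corresponding affine map $F$ is nonzero. By genericity, Lemma 4(b) applies with $i=0$ and gives $\|F(v)\|\ge3\sigma\nu$. The residual of $\theta'$ is then at least $2\sigma\nu$, while that of $\theta$ is at most $\sigma\nu$. Hence $\hat\theta(t)\sim_t\theta$, and (5) gives $v_{\hat\theta(t)}(t)=v_\theta(t)$.

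Induction gives $v=v_\theta+z$. Since $\|z\|\le\|u\|/K$, the bound on $g_\theta$ follows for large $K$. ∎

Consequently, when $\epsilon_\sigma(\gamma/2)\le\delta/2$, the governor is $\delta$-safe provided that $\|w\|\le\nu$ implies $T_{q+1}\le\rho_\theta$ in every scenario.

In the fault-free scenario, $e=w$ regardless of the commands. Therefore
$$J\le\sigma^2\|u\|^2\Big(a_0^2+\sum_{i=1}^qa_i^2\,S(b_i)\Big)+C\,S(b_{q+1}),\tag{14}$$
where the Gaussian tail $S(b)=\mathbb P_0(\|w\|\ge b)$ satisfies
$$S(b)\le C(1+b)^{\dim w}e^{-b^2/2}\le Ce^{-b^2/4}.\tag{15}$$

### 5.3 Control Unit

It remains to choose the gains and thresholds.

**Theorem 3.** The following hold in the range (2).

(a) If $M(\rho^0)<0$, then $L\le C$.

(b) If $1\le k^*<\infty$, then $L\le C\sigma^2(\log(1/\delta)+\ell_{k^*})$.

(c) If $k^*=\infty$, then $L\le C\sigma^2\log(1/\delta)$.

(d) If $0<E^*<\infty$, then $\log L\le-E^*/\sigma^2+C\sqrt{\log(1/\delta)}/\sigma$.

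(e) If $E^*=\infty$, then $L=0$.

**Proof.** In each construction, $\sigma a_q\le1/K$ follows from (2).

(a) Use a plan for $\rho^0$, with $q=0$, $a_0=3K\nu$, and $b_1=0$.

(b) Put $k=k^*$ and use a plan for $\rho^k$. Take $q=k-1$ and
$$a_i^2=K'K^{2i}\big(\log(1/\delta)+\ell_{k-i}\big),\qquad b_{i+1}=\frac{a_i}{2K}\qquad(0\le i\le q),$$
where the constant $K'\ge16K^2$ is large enough for (13). Applying Lemma 5(a) $k$ times gives $T_k\le\rho_\theta^k$, so the governor is safe.

For $1\le i\le k$ we have $b_i^2/4\ge\log(1/\delta)+\ell_{k-i+1}$. Hence $S(b_i)\le C\delta/\ell_{k-i}$. Each term $a_i^2S(b_i)$ in (14) is therefore bounded, and $S(b_k)\le C\sigma^2$. Thus $J\le C\sigma^2a_0^2$.

(c) Use a plan for $p$, with $q=0$, $a_0=3K\nu$, and $b_1=1/(2K\sigma)$. If $t=p_\theta<H$ and $T_1\ge t$, Lemma 4(a) gives $\|[e]_t\|\ge1/(K\sigma)-\nu\ge b_1$. So $T_1\le p_\theta$. By (14), $J\le C\sigma^2\nu^2+Ce^{-c/\sigma^2}$.

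(d) Put $E=E^*$. Use a plan with negative margin from the program for $M_E$, and take $u$ generic for the truncated maps. Set
$$q=0,\qquad a_0=3K\nu,\qquad b_1=\sqrt{2E}/\sigma-\nu .$$
Compute a sequence $\tilde v$ by (12), using $d_\theta^E(\tilde v)$ in the definition of $\hat\theta$. Apply $r(t)$ before $T_1$, and apply $\tilde v(t)$ from $T_1$ on.

Suppose that the scenario is $\theta$ and $\|w\|\le\nu$. For $t\le T_1$, we have $[e]_t=[m_\theta]_t/\sigma+[w]_t$. The numbers $\|[m_\theta]_t\|$ below $\sqrt{2E}$ are separated from it by a fixed gap, which exceeds $2\sigma\nu$ in the range (2). Therefore $T_1=t_\theta^E$.

It follows that $v=\Pi^E_\theta\tilde v$ and $e=d_\theta^E(\tilde v)/\sigma+w$. Lemma 5(b), applied to the truncated maps, gives $\tilde v=v_\theta+z$. Hence $\|v-v_\theta\|\le\|u\|/K$, and the governor is safe. Its loss is at most $CS(b_1)$, and the first bound in (15) gives the claim.

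(e) For large $E$, the only plan is $v_\theta=r$. So $\max_\theta g_\theta(r)<0$, and the command $v=r$ is safe. ∎

The leading constant is attained by adding one more level, for the scenarios that the base probe excites only weakly.

**Theorem 4.** Let $k^*=k<\infty$ and fix $\delta\in(0,1)$. Then
$$\limsup_{\sigma\to0}\frac{L(\sigma,\delta)}{\sigma^2\ell_k}\le\Gamma_k .$$

**Proof.** For $k=0$, use the governor of Theorem 3(a) with $\nu=\sigma^{-1/2}$. Its commands are bounded, so Lemma 5(b) gives $J\to\|v_0-r\|^2$. Take the infimum over plans with all $g_\theta(v_\theta)<0$, and use Lemma 2.

For $k\ge1$, let $u^*$ attain (7), and use a plan for $\rho(u^*)$. Fix $\eta>0$. Choose a generic $u$ so close to $(1+3\eta)u^*$ that $\|u\|\le(1+4\eta)\|u^*\|$ and
$$\|[D_\theta u^*]_t\|\ge\sqrt2\ \Longrightarrow\ \|[D_\theta u]_t\|\ge(1+2\eta)\sqrt2 .$$
Here $\nu$ is a constant. Take $q=k$, $a_0^2=\ell_k$, and
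$$a_i^2=\ell_{k+1-i}^{\,1+\eta}\quad(1\le i\le k),\qquad
b_i=(1+\eta)\sqrt{2\ell_{k+2-i}}\quad(1\le i\le k+1).$$
For small $\sigma$, conditions (13) hold and $b_{i+1}\le a_i/(2K)$ for all $i$.

By (15), $S(b_i)\le\ell_{k+1-i}^{-(1+\eta)^2+o(1)}$. Thus $a_i^2S(b_i)\to0$ for $1\le i\le k$, and $S(b_{k+1})=o(\sigma^2)$. By (14),
$$J\le(1+o(1))(1+4\eta)^2\,\Gamma_k\sigma^2\ell_k .$$

For safety, suppose that the scenario is $\theta$ and $\|w\|\le\nu$. Lemma 5(a) gives $T_2\le\varphi_\theta^2(0)$. Suppose that $t=s_\theta(u^*)<T_2$. Then, before $t$,
$$v=r+\sigma a_0u+\sigma(a_1-a_0)u_{\ge T_1}.$$
If $[m_\theta]_t\ne0$ or $[D_\theta u_{\ge T_1}]_t\ne0$, Lemma 4(b) gives $\|[e]_t\|\ge a_1/K-\nu\ge b_2$. Otherwise, $\|[e]_t\|\ge(1+2\eta)\sqrt{2\ell_k}-\nu\ge b_2$. Both cases contradict $t<T_2$.

Hence $T_2\le\min\{\varphi^2_\theta(0),s_\theta(u^*)\}$. Applying Lemma 5(a) another $k-1$ times gives $T_{k+1}\le\rho_\theta(u^*)$, so the governor is safe. Finally, let $\eta\to0$. ∎

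## 6 The Price of Fault Tolerance

### 6.1 General Classification

**Theorem 5.** Consider system (1) on a fixed mission, under Assumptions 1 and 2. There are $\sigma_0,\delta_0,c_0>0$ such that exactly one of the following cases applies throughout the range (2).

1. $M(\rho^0)>0$, and no governor is $\delta$-safe.
2. $k^*=0$, and $L\asymp1$.
3. $1\le k^*<\infty$, and $L\asymp\sigma^2\big(\log(1/\delta)+\ell_{k^*}\big)$.
4. $k^*=\infty$ and $E^*=0$, and $L\asymp\sigma^2\log(1/\delta)$.
5. $0<E^*<\infty$, and $|\log L+E^*/\sigma^2|\le C\sqrt{\log(1/\delta)}/\sigma$.
6. $E^*=\infty$, and $L=0$.

In cases 2 and 3, for $k=k^*$ and every fixed $\delta\in(0,1)$,
$$\big(1-|\Theta|\psi(\delta)\big)\Gamma_k\le\liminf_{\sigma\to0}\frac L{\sigma^2\ell_k}\le\limsup_{\sigma\to0}\frac L{\sigma^2\ell_k}\le\Gamma_k.\tag{16}$$

**Proof.** The cases are exhaustive and exclusive by Assumption 2 and Lemma 1(a). Theorems 1 and 4 give (16). Theorem 3 gives the upper bounds, and Theorem 2 gives case 1 and the lower bounds in cases 4 and 5.

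For cases 2 and 3, choose $\delta_0$ with $|\Theta|\psi(\delta_0)\le1/2$. Since $L$ is nonincreasing in $\delta$, Theorem 1 gives $L\ge c\sigma^2\ell_{k^*}$ throughout (2). In case 3 we have $E^*=0$, so Theorem 2(b) supplies the term $\sigma^2\log(1/\delta)$. ∎

**Remark 3.** The governors of Theorem 3 need a plan obtained offline by linear programming. Online, they use one Kalman filter and a comparison of $|\Theta|$ residuals. Only the sharp constant (7) involves a nonconvex problem.

**Remark 4.** The first few rounds matter most. For $\sigma=10^{-6}$, we have $\ell_0=10^{12}$, $\ell_1\approx27.6$, $\ell_2\approx3.3$, and $\ell_3\approx1.2$.

### 6.2 A Single Fault at Steady State

Let $\pi(t)=t$, let $r$ be constant, and let $x_0=A_0x_0+B_0r$. In scenario $\tau$, the dynamics switch permanently at time $\tau$ from $(A_0,B_0,0)$ to $(A_1,B_1,f)$. The output matrix $C_y$ is unchanged. The onsets are $\tau_0\le\tau<H$, where $\tau_0\ge\dim x$. All scenarios share time-invariant constraints on $(x(t),v(t))$ for $t<H$, and these hold strictly at $(x_0,r)$.

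Let $N$ be the largest integer such that some $v$ equal to $r$ before $\tau_0+N$ has $g_{\tau_0}(v)<0$. Thus $N$ is the time for which the unattended faulty state remains recoverable. Assume $0\le N<H-\tau_0$. Define the latencies
$$n_1=\varphi_{\tau_0}(0)-\tau_0,\qquad n_p=p_{\tau_0}-\tau_0,$$
$$n_2=\inf\{j\ge1:C_yA_1^{j-1}B_1\ne C_yA_0^{j-1}B_0\}\in\{1,2,\dots,\infty\}.$$

**Corollary 1.** In this setting, under Assumptions 1 and 2:

(a) If $N<n_1$, case 1 or case 2 of Theorem 5 applies.

(b) If $n_1\le N<n_p$, case 3 applies, with
$$k^*=1+\Big\lfloor\frac{N-n_1}{n_2}\Big\rfloor .$$

(c) If $N\ge n_p$, case 5 applies.

**Proof.** The noise-free states reachable at any onset $\tau\ge\dim x$ form the same affine set. By time invariance,
$$\varphi_\tau(0)=\min\{\tau+n_1,H\},\qquad p_\tau=\min\{\tau+n_p,H\},$$
and $\varphi_\tau(s)=\min\{s+n_2,p_\tau\}$ for $s\ge\tau$.

By the maximality of $N$ and Assumption 2, every program that releases $\tau_0$ after $\tau_0+N$ has a positive margin. This gives (a), the upper bound on $k^*$ in (b), and $E^*<\infty$.

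Conversely, take $v_0=r$, and let $v_\tau$ be the sequence defining $N$, delayed by $\tau-\tau_0$. All $g_\theta(v_\theta)$ are negative, and $v_\tau=r$ before $\tau+N$. If $N\ge n_1$, then from time $\tau+N$ on, scenario $\tau$ is inequivalent to $0$ and to every later onset. So (5) holds, which gives the lower bound in (b). If $N\ge n_p$, the same separation holds at $v=r$, and hence for the truncated maps. Since $t^E=p$ for small $E>0$, we obtain $E^*>0$. ∎

**Remark 5.** If $C_y$ has full column rank, a fault in this setting moves the output in one step. Then $n_1=n_p=1$, and (b) cannot occur. For a single fault and a measured state, steady-state probing before an alarm is thus unnecessary whenever the least loss vanishes with the noise.

## 7 Case Study

The following example is solved in closed form. Let $x_1$ be the measured position of a valve and $x_2$ an unmeasured level. The command $v_2$ drives a relief actuator. With $x(0)=0$, $r=0$, and no process noise, the healthy system is
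$$x_1(t+1)=v_1(t),\qquad x_2(t+1)=x_2(t)-v_2(t),\qquad y(t)=x_1(t)+\sigma\xi(t),$$
where $\xi$ is standard white Gaussian noise. From an unknown time $\tau\in\{1,\dots,H-1\}$ on, the valve jams at trim and leaks:
$$x_1(t+1)=0,\qquad x_2(t+1)=x_2(t)+1-v_2(t).$$
The constraint is $x_2(t)\le N+\frac12$ for $t\le H$, where $N\ge1$ is an integer and $H\ge N+2$. Every margin is an odd multiple of $\frac12$, so Assumption 2 holds.

Once $t\ge\varphi_\tau(0)$, scenario $\tau$ is alone in its $\sim_t$-class, and $v_2=1$ stops the rise. Hence a profile $\rho\ge\rho^1$ has a negative margin exactly when
$$\rho_\tau\le\tau+N\quad\text{for }1\le\tau\le H-N-1.\tag{17}$$
Also $M(\rho^0)<0$, as the command $v_2\equiv1$ shows.

### 7.1 Full Feedback

For $\pi(t)=t$, we have $\rho^k_\tau=\min\{\tau+k,H\}$, so $k^*=N$. The profile $\rho(u)$ satisfies (17) exactly when $u_1(\tau)^2\ge2$ for each of those $\tau$. Thus $\Gamma_N=2(H-N-1)$. Since $\psi(\delta)=\delta$ and $|\Theta|=H$, inequality (16) becomes
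$$1-H\delta-o(1)\le\frac{L(\sigma,\delta)}{2(H-N-1)\,\sigma^2\ell_N}\le1+o(1).$$
Every iterated logarithm therefore occurs. Each extra step of constraint headroom applies one more logarithm.

### 7.2 Planning at Once

Let $\pi(t)=P\lfloor t/P\rfloor$ and $H\ge P+N+1$. Then $\rho_\tau^k=\min\{P\lfloor\tau/P\rfloor+kP,H\}$ for $k\ge1$, and (17) gives
$$k^*=\lfloor N/P\rfloor .$$
For fixed small $\delta$, the least loss among governors with this schedule is of order $\sigma^2\ell_{\lfloor N/P\rfloor}$. If $P>N$, it does not vanish with the noise.

### 7.3 Additional Sensors

Return to $\pi(t)=t$. Suppose that $x_2$ is also measured, with independent noise of the same level. Its mean signature $j$ steps after the fault equals $j$. Case 5 then applies, with
$$E^*=\tfrac12\sum_{j=1}^Nj^2 .$$

Finally, leave $x_2$ unmeasured, and add a second fault type that keeps the valve intact and has drift $-1$. Add a noisily measured state that jumps from $0$ to $1$ one step after either fault. Impose $|x_2|\le h$, with $h\in(1,2)$ chosen to satisfy Assumption 2.

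Both faults now have $p_\theta=\tau+1$. A valve probe at time $\tau$ separates them by that time, and $v_2=\pm1$ then keeps $|x_2|\le1$. So $k^*=\infty$. With the truncated maps, the two faults must share $v_2(\tau+1)$, and one of them reaches $|x_2(\tau+2)|\ge2$. So $E^*=0$, and case 4 applies. Here probing is needed only to tell the faults apart.

## 8 Conclusion

This paper classified the least fault-free tracking loss of chance-constrained fault-tolerant control, for nondegenerate linear Gaussian systems on a fixed mission with small noise and small risk. Linear programs decide whether the healthy system must back off, probe, or only monitor. When probing is needed for detection, the loss is governed by an iterated logarithm whose depth is the number of available probing rounds. An add-on governor with an escalating probe matches the lower bounds, which hold for all causal schemes. The constants depend on the mission length. Infinite missions, zero margins, and nonlinear dynamics are not covered and are left for future work.
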